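\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amsfonts}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newcommand{\Cp}{\mathbb{C}_+}
\newcommand{\D}{\mathbb{D}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{\LARGE \bf The Exact Worst-Case Order of Distributed Controllers Designed One Link at a Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The procedure of Rai and Warnick builds a distributed controller with a prescribed signal structure one link at a time, each link stabilizing the transfer function that it sees. They observed that the order of the links grows exponentially under standard synthesis methods. This paper shows that no synthesis method for the links can avoid this growth in the worst case. For proper plants with $n$ states and $m$ unstable modes, and proper links that are not retuned, the worst-case value of the least total order the procedure can reach is exactly $(n-m+1)(2^m-1)-m$. This holds even if all links and their sequence are planned in advance. We also give a strictly proper plant with $m$ states and tightly clustered poles that constant diagonal gains stabilize with a sensitivity peak of $2^{O(m^2)}$. When each controller unit reads its own output, every stabilizing outcome of the procedure on this plant has order at least $2^{m-1}-m$ and a sensitivity peak doubly exponential in $m$.
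\end{abstract}

\section{Introduction: The Cost of Sequential Design}

Sequential design reduces a multivariable problem to a list of scalar ones. One link of the controller is designed and connected, the result is regarded as a new plant, and the next link is designed for that plant. Rai and Warnick \cite{rw} use this idea to stabilize a plant under an arbitrary constraint on the controller's {\em signal structure}, that is, on which units may send signals to which others.

Their paper closes with a difficulty. A link designed by a method such as LQG has the order of the system that it sees, and that system contains the states of all earlier links. The order can therefore double at every step. They leave the search for a low order synthesis technique to future work.

The doubling might seem to be a defect of LQG. The states of the earlier links have already been stabilized, so a later link might be able to ignore them. A designer who knows the whole plant might also choose the early links so as to simplify the later ones.

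We show that neither idea works in general. There are plants on which every unstable pole of an earlier link becomes a right half plane zero of the transfer function seen by each later link. If these zeros lie close to the pole that the later link must move, that link needs about as many unstable poles of its own, or else a far larger order. The number of zeros then doubles for the next link. The main technical point is that the designer cannot escape by spreading the poles out.

This gives the exact worst-case order of the procedure for proper plants and links. For the same plants it gives a doubly exponential lower bound on the sensitivity peak, valid for links of any order. The lower bounds take $P$ to be diagonal, as \cite{rw} does, and allow any communication pattern among the units. The unstable poles of the plants lie in an interval of exponentially small length, but they can be specified with $O(m+\log n)$ bits each.

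After a review of related work, we fix the model and introduce the plants. We then state and prove the main results, and end with examples.

\section{Related Work}

Fixed modes decide whether a decentralized stabilizing controller exists \cite{wd}. A complete proof for arbitrary sparsity patterns, with a constructive algorithm, is in \cite{ar}. The generic choice of links in our Lemma~\ref{lem:upper} belongs to this line of work. Corfmat and Morse \cite{cm} showed that for strongly connected plants without fixed modes, constant gains in all channels but one make the whole plant controllable and observable from the last channel. Their design has linear order, but its early links need not stabilize what they see.

Stability at the intermediate stages of a design was studied by Davison and Gesing \cite{dg}, and by Tan and Ikeda \cite{ti} for systems that grow by adding subsystems. A similar requirement appears in plug-and-play control \cite{rff}, where neighboring controllers may be redesigned. These works give conditions and constructions. We know of no earlier superlinear lower bound on the order needed by sequential stabilization.

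Large orders are known to arise from other requirements. The order of a stable stabilizing controller cannot be bounded in terms of the plant order \cite{ss}, and neither can that of a nearly optimal decentralized $H_\infty$ controller \cite{sn}. For the procedure considered here a bound does exist, and we determine it. It was recently shown that static stabilizing gains may need exponentially many bits \cite{acnt}. In our main example a static gain with polynomially many bits exists, and the cost comes from the design procedure.

Our proof compares the zeros of a holomorphic function with the points where it equals $1$. Goldberg proved that if a function holomorphic in the unit disk takes both values, and takes them only very near the origin, then it takes them equally often. This principle has been applied to simultaneous stabilization, and \cite{be} gives sharp constants and the history. Here the designer may put zeros anywhere, so Goldberg's hypothesis fails. Lemma~\ref{lem:double} replaces it by a growth condition, with a power weight of the kind used for P\'olya peaks in value distribution theory.

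\section{Dynamical Structure Functions}

Let the plant be a real system $(A,B,C,D)$ with $n$ states and transfer function $G$. A controller with dynamical structure function $(Q,P)$ obeys
$$u=Qu+Py,$$
where $Q$ has zero diagonal \cite{gw,rw}. Binary matrices $(Q^{bin},P^{bin})$ specify the entries that may be nonzero, called {\em links}. Each link is a proper real rational function $k_e=b_e/a_e$ in lowest terms, realized with $\deg a_e$ states of its own. The {\em order} of the controller is $\sum_e\deg a_e$. If $Q=0$ and $P$ is diagonal, this is its McMillan degree. The links in \cite{rw} are strictly proper, so our lower bounds cover them.

Treating the links as variables $k=(k_e)$, put
\begin{align*}
\Phi(s;k)&=\det\begin{bmatrix}sI-A&-B\\-PC&I-Q-PD\end{bmatrix}\\
&=\det(sI-A)\det(I-Q-PG).
\end{align*}
Each $k_e$ multiplies a matrix of rank at most one, so $\Phi$ is affine in each $k_e$. Up to a constant, the closed loop characteristic polynomial is
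$$\chi(s)=\Phi(s;k(s))\prod_e a_e(s).$$
The loop is well posed if $\deg\chi=n+\sum_e\deg a_e$. It is {\em stable} if, in addition, $\chi$ has no root in $\Cp=\{\operatorname{Re}s\ge0\}$. Roots, zeros and modes are always counted with multiplicity.

Suppose that some links are in place, the others are zero, and the loop is well posed with characteristic polynomial $\chi^-$. Adding a link $b/a$ gives $\chi=a\chi^--b\psi$, where $\psi/\chi^-$ is the proper transfer function that the link {\em sees}. Write it in lowest terms as $\beta/\alpha$, with $\chi^-=c\alpha$ and $\psi=c\beta$. Then
\begin{equation}\label{eq:step}
\chi=c\,(a\alpha-b\beta).
\end{equation}
The link {\em stabilizes what it sees} if $a\alpha-b\beta$ has degree $\deg a+\deg\alpha$ and no root in $\Cp$. Such a link keeps the loop well posed.

We will use a classical fact. If $\deg\alpha=N\ge1$, then $(a,b)\mapsto a\alpha-b\beta$ is a linear bijection from pairs of polynomials of degree less than $N$ onto polynomials of degree less than $2N$. Hence a nonempty open set of these pairs gives links of order $N-1$ that stabilize what they see.

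\begin{example}\label{ex:bus}
Fix integers $m\ge1$ and $\rho\ge0$, with $m\ge2$ if $\rho=0$. Define
$$(\nu,t)=\begin{cases}(\rho,\,m),&\rho\ge1,\\(1,\,m-1),&\rho=0,\end{cases}$$
and let
\begin{equation}\label{eq:eps}
W=\nu2^t,\qquad Z=W-\nu,\qquad 0<\eps\le(2W)^{-32}.
\end{equation}
Let $\varphi_1,\dots,\varphi_m$ be real monic polynomials of degree at most $2\ln(1/\eps)$. Suppose that each $\varphi_i$ has exactly one root $\lambda_i$ in $\Cp$, and that the $\lambda_i$ are distinct points of $(1,1+\eps]$. Put
$$h=\frac{h_N}{h_D},\quad h_N=(s-1)^\rho,\quad h_D=(s+1)^{\max(\rho-1,0)}.$$
A {\em bus plant} is a realization of the $m\times m$ matrix
$$G_{ij}=h/\varphi_i$$
with $\det(sI-A)=h_D\varphi_1\cdots\varphi_m$. Its inputs add up on a common bus that drives $m$ subsystems, and output $i$ measures subsystem $i$. When $\varphi_i=s-\lambda_i$, the realization is minimal and has $m+\max(\rho-1,0)$ states.

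Let $Q=0$ and $P=\operatorname{diag}(p_i)$ with $p_i=b_i/a_i$. Put $d_i=\varphi_ia_i$ and $\ell_i=b_i/d_i$. Starting from $\omega_0=h_N$ and $\chi_0=h_D$, define
\begin{equation}\label{eq:rec}
\omega_k=d_k\omega_{k-1},\qquad \chi_k=d_k\chi_{k-1}-b_k\omega_{k-1}.
\end{equation}
Then $H_k=\omega_k/\chi_k$ satisfies
\begin{equation}\label{eq:H}
1/H_k=1/h-(\ell_1+\dots+\ell_k).
\end{equation}
The matrix $PG=h\ell\mathbf{1}^T$ has rank at most one, so $\det(I-PG)=1-h\sum_i\ell_i$. It follows that with links $1,\dots,k$ in place the characteristic polynomial is $\chi_k\varphi_{k+1}\cdots\varphi_m$. With links $1,\dots,k-1$ in place, link $k$ sees
\begin{equation}\label{eq:sees}
\frac{H_{k-1}}{\varphi_k}=\frac{\omega_{k-1}}{\varphi_k\chi_{k-1}}.
\end{equation}
With all links in place, the sensitivity is
\begin{equation}\label{eq:S}
S=(I-PG)^{-1}=I+H_m\ell\mathbf{1}^T.
\end{equation}
\end{example}

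\begin{example}\label{ex:linear}
Every bus plant has a diagonal stabilizing controller of order at most $n-1$, of the type in \cite{cm}. Take $p_1=\dots=p_{m-1}=-1$. This loop is well posed, since each $h/\varphi_i$ equals $0$ or $1$ at infinity. The roots of $\omega_{m-1}$ in $\Cp$ are $\lambda_1,\dots,\lambda_{m-1}$, and also $1$ if $\rho\ge1$. At each of them exactly one term of
$$\chi_{m-1}=h_D\prod_{i<m}\varphi_i+h_N\sum_{i<m}\ \prod_{j<m,\,j\ne i}\varphi_j$$
is nonzero, and $\varphi_m$ is nonzero too. So the factor $c$ in (\ref{eq:step}) for link $m$ has no root in $\Cp$, and a last link of order at most $n-1$ stabilizes the plant.
\end{example}

\section{Main Result}

We use the following form of the procedure in \cite{rw}.

\smallskip\noindent{\bf Procedure $\mathbb{P}$}
\begin{enumerate}
\item Start with all links equal to zero.
\item Select a link that has not been designed, taking the links of $P$ before those of $Q$.
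\item With the earlier links in place, design it so that it stabilizes what it sees.
\item Stop if the loop is stable or no link remains. Otherwise return to step 2.
\end{enumerate}

A {\em run} is any sequence of choices allowed by these rules. It is {\em successful} if it ends with a stable loop. The choices may depend on the entire plant and on the links still to come. In \cite{rw} certain pole-zero cancellations are also forbidden, in order to secure success. We ask for success directly. Our lower bounds remain valid under any further restriction on the runs.

\begin{theorem}\label{thm:lower}
Let $G$ be a bus plant as in Example~\ref{ex:bus}, let $P^{bin}=I$, and let $Q^{bin}$ be arbitrary. Every successful run of Procedure $\mathbb{P}$ ends with $Q=0$, has order at least $Z-t$, and satisfies
$$\|(I-PG)^{-1}\|_\infty\ge\eps^{-Z/2}/m.$$
\end{theorem}

\begin{theorem}\label{thm:exact}
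For $1\le m\le n$, put
$$M(n,m)=(n-m+1)(2^m-1)-m.$$
(a) Suppose that a proper plant with $n$ states and at most $m$ unstable modes is stabilized by some controller with structure $(Q^{bin},P^{bin})$. Then, for every ordering of the links, Procedure $\mathbb{P}$ has a successful run of order at most $M(n,m)$.

\noindent(b) There is a minimal proper $m\times m$ plant with $n$ states and $m$ unstable modes that has a diagonal stabilizing controller of order at most $n-1$, and on which every successful run with $P^{bin}=I$ and any $Q^{bin}$ has order at least $M(n,m)$.
\end{theorem}

Thus the worst-case order of the best run is exactly $M(n,m)$. For $m=1$ this is the familiar value $n-1$, and for $m=n$ it is $2^n-n-1$. By Example~\ref{ex:linear} and part (a), bus plants do have successful runs, so Theorem~\ref{thm:lower} is not vacuous. We prove the theorems through five lemmata, beginning with the upper bound.

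\begin{lemma}\label{lem:upper}
Part (a) of Theorem~\ref{thm:exact} holds.
\end{lemma}

\begin{proof}
Number the links $1,\dots,E$ in the given ordering, and let $\Lambda$ be the set of eigenvalues of $A$ in $\Cp$. Once $e$ links are designed, let $\Phi_e(s;k_{e+1},\dots,k_E)$ be the polynomial obtained from $a_1\cdots a_e\Phi$ by substituting $k_j=b_j/a_j$ for $j\le e$. We maintain the property
\begin{equation}\label{eq:inv}
\Phi_e(\lambda;\cdot)\not\equiv0\quad\text{for every }\lambda\in\Lambda.
\end{equation}
It holds for $e=0$, since otherwise some $\lambda\in\Lambda$ would be a root of $\chi$ for every controller.

Write $\Phi_{e-1}=\Phi'+k_e\Phi''$, so that $\Phi_e=a_e\Phi'+b_e\Phi''$. For fixed $\lambda$, the pairs $(a_e,b_e)$ with $\Phi_e(\lambda;\cdot)\equiv0$ form a real linear subspace. It does not contain both $(1,0)$ and $(0,1)$. Hence a generic pair with any given bound on the degrees preserves (\ref{eq:inv}).

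Let link $e$ see $\beta/\alpha$. If $\alpha$ has no root in $\Cp$, take a generic pair of constants near $(1,0)$. Otherwise call the link {\em active}, and take a generic pair from the open set that gives stabilizing links of order $\deg\alpha-1$. By (\ref{eq:step}), the roots of $\chi$ in $\Cp$ always stay in $\Lambda$. If all links are used, then $\chi=\Phi_E$ has no root in $\Lambda$. So the run is successful.

Let there be $\tau$ active links, with orders $D_1,\dots,D_\tau$. Each removes at least one unstable root, so $\tau\le m$. At the $j$th active link, the factor $c$ contains the unstable roots that are removed later, so $\deg c\ge\tau-j$. Therefore
$$D_j\le n+\sum_{i<j}D_i-(\tau-j)-1.$$
Induction gives $D_j\le(n-\tau+1)2^{j-1}-1$, and the sum is at most $M(n,\tau)$. Finally, $M(n,\tau)\le M(n,m)$, because $M(n,j+1)-M(n,j)=(n-j-1)2^j\ge0$ for $0\le j<n$.
\end{proof}

For the lower bound we pass to the open unit disk $\D$. Call functions $f_1,\dots,f_t$, holomorphic in $\D$, a {\em $(\nu,\eps)$-chain} if each $f_k$ has a zero in $|\zeta|\le\eps$ and each quotient
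$$\frac{f_k-1}{\zeta^\nu f_1\cdots f_{k-1}}$$
is holomorphic in $\D$. In particular $f_k(0)=1$. The next lemma says that the sensitivities of the successive loops form a chain.

\begin{lemma}\label{lem:chain}
In the setting of Theorem~\ref{thm:lower}, a successful run ends with $Q=0$. If its order is $N$ and $\gamma=\|S\|_\infty$, then there is a $(\nu,\eps)$-chain $f_1,\dots,f_t$ such that
\begin{enumerate}
\item[(i)] each $f_k$ is rational of degree at most $n+N$;
\item[(ii)] $f_1\cdots f_t$ has at most $N+t$ zeros in $\D$;
\item[(iii)] $|f_kf_{k+1}\cdots f_t|\le m\gamma$ in $\D$ for each $k$.
\end{enumerate}
\end{lemma}

\begin{proof}
For any $Q$,
$$\det(I-Q-PG)=\det(I-Q)-h\mathbf{1}^T\operatorname{adj}(I-Q)\,\ell.$$
So the final characteristic polynomial has the form
$$\chi=\theta_0h_D\prod_id_i-h_N\sum_i\theta_ib_i\prod_{j\ne i}d_j$$
with polynomials $\theta_0,\dots,\theta_m$. If $b_i=0$, then $\chi(\lambda_i)=0$. Also, a common root of $d_i$ and $d_j$ with $i\ne j$ is a root of $\chi$. Hence a successful run designs all $m$ links of $P$, and no two of the $d_i$ share a root in $\Cp$.

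Renumber the subsystems in the order of design. We claim that no $\chi_k$ has a root in $\Cp$. This holds for $k=0$. If it holds for $k-1$, then the only root of $\varphi_k\chi_{k-1}$ in $\Cp$ is $\lambda_k$. This is not a root of $\omega_{k-1}=h_Nd_1\cdots d_{k-1}$. So the common factor of the numerator and denominator in (\ref{eq:sees}) has no root in $\Cp$. By (\ref{eq:rec}), $\chi_k$ is this factor times $a_k\alpha-b_k\beta$, which has no root in $\Cp$ by step 3. This proves the claim. The loop is thus stable after the $m$th link, and the run stops with $Q=0$.

Put $\sigma_k=H_k/H_{k-1}$. By (\ref{eq:rec}),
\begin{equation}\label{eq:sigma}
\sigma_k=\frac{d_k\chi_{k-1}}{\chi_k},\qquad\frac{\sigma_k-1}{H_{k-1}}=\frac{b_k\chi_{k-1}}{\chi_k}.
\end{equation}
Neither function has a pole in $\Cp$. Moreover $\sigma_k(\lambda_k)=0$ and $H_{k-1}=h\sigma_1\cdots\sigma_{k-1}$.

If $\rho\ge1$, take $\zeta=(s-1)/(s+1)$ and $f_k=\sigma_k$. Then $h$ vanishes to order $\nu=\rho$ at $\zeta=0$. If $\rho=0$, take $\zeta=(s-\lambda_1)/(s+\lambda_1)$ and $f_k=\sigma_{k+1}$. Then $\sigma_1$ vanishes at $\zeta=0$. In both cases every $\lambda_k$ is mapped into $|\zeta|\le\eps$, and (\ref{eq:sigma}) shows that we have a chain.

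The first formula in (\ref{eq:sigma}) gives (i). It also gives (ii), because $\sigma_k$ has at most $1+\deg a_k$ zeros in $\Cp$. For $0\le k<m$, equations (\ref{eq:H}) and (\ref{eq:S}) give
$$\sigma_{k+1}\cdots\sigma_m=\frac{H_m}{H_k}=1+H_m\sum_{i>k}\ell_i=\sum_{i>k}S_{im}.$$
This proves (iii).
\end{proof}

A bound on the order and a bound on the sensitivity have a common consequence. Let $N_f(R)$ be the number of zeros of $f$ in $|\zeta|\le R$. A function $f$, holomorphic in $\D$ with $f(0)=1$, is {\em $T$-tame} if $N_f(1/2)\le T$ and
$$f(\zeta)=e^{g_0(\zeta)}\prod_{|w|\le1/2}(1-\zeta/w)\qquad(|\zeta|\le1/2),$$
where $w$ runs over zeros of $f$, the function $g_0$ is holomorphic, and $|g_0(\zeta)|\le T|\zeta|$ for $|\zeta|\le1/4$.

\begin{lemma}\label{lem:tame}
Let $f$ be holomorphic in $\D$ with $f(0)=1$.

\noindent(a) If $f$ is rational of degree at most $N$, it is $6N$-tame.

\noindent(b) If $f=F/\tilde F$, where $F$ and $\tilde F$ are holomorphic in $\D$, equal to $1$ at $0$, and bounded by $e^\Gamma$, then $f$ is $16\Gamma$-tame.
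\end{lemma}

\begin{proof}
(a) Factor $f$, and use $|\log(1-x)|\le2|x|$ for $|x|\le1/2$. When $|\zeta|\le1/4$, each zero outside $|\zeta|\le1/2$ contributes at most $4|\zeta|$ to $|g_0|$. Each pole contributes at most $2|\zeta|$.

(b) Jensen's formula gives
\begin{equation}\label{eq:jensen}
1\le R^{N_F(R)}\sup_{\D}|F|\qquad(0<R<1).
\end{equation}
So $N_f(1/2)\le N_F(1/2)\le\Gamma/\ln2$. Divide $F$ by the factors $1-\zeta/w$ for its zeros with $|w|\le1/2$. These have modulus at least $1$ on the unit circle, so the quotient is still bounded by $e^\Gamma$ by the maximum principle. On $|\zeta|\le1/2$ the quotient equals $e^g$, with $g(0)=0$ and $\operatorname{Re}g\le\Gamma$. The Borel--Carath\'eodory inequality gives
$$|g(\zeta)|\le\frac{2|\zeta|\Gamma}{1/2-|\zeta|}\le8\Gamma|\zeta|\qquad(|\zeta|\le1/4).$$
Do the same for $\tilde F$ and subtract.
\end{proof}

The following lemma is the key step. A tame function that has a zero near $q$ of its $1$-points must have at least $q$ zeros. It can move these zeros outward only by having more of them.

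\begin{lemma}\label{lem:double}
Let $T\ge1$ and $0<r\le1/(128T)$, and let $q\ge1$ be an integer. Suppose that $f$ is $T$-tame, and that in $|\zeta|\le r$ the function $f$ has a zero and $f-1$ has at least $q$ zeros. Then there is $R\in[64r,1/2]$ with
$$N_f(R)\ge q\sqrt{R/(64r)}.$$
\end{lemma}

\begin{proof}
Suppose that the inequality fails for every such $R$. Let $V$ be the product of $1-\zeta/w$ over the zeros of $f$ with $|w|\le64r$. Then $\deg V<q$. The other zeros in $|\zeta|\le1/2$ satisfy
\begin{align*}
\sum_{64r<|w|\le1/2}\frac1{|w|}&\le\int_{64r}^\infty N_f(\min(R,\tfrac12))\frac{dR}{R^2}\\
&\le\int_{64r}^\infty q\sqrt{\frac{R}{64r}}\,\frac{dR}{R^2}=\frac{q}{32r}.
\end{align*}
For these zeros and $|\zeta|\le8r$ we have $|\zeta/w|\le1/8$, so $|\log(1-\zeta/w)|\le\frac87|\zeta/w|$. Thus $f=Ve^g$ on $|\zeta|\le8r$, with
$$|g|\le8rT+\frac87\cdot8r\cdot\frac q{32r}\le\frac1{16}+\frac{2q}7<\frac q2.$$

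Let $\zeta_1,\dots,\zeta_q$ be zeros of $f-1$ in $|\zeta|\le r$, repeated at most according to multiplicity. Since $V-e^{-g}=e^{-g}(f-1)$ and $\deg V<q$, the polynomial $V$ is the Hermite interpolant of $e^{-g}$ at these points. Let $w$ be a zero of $f$ with $|w|\le r$. Then $V(w)=0$, and Hermite's remainder formula reads
$$e^{-g(w)}=\frac1{2\pi i}\oint_{|\zeta|=8r}\frac{e^{-g(\zeta)}}{\zeta-w}\prod_{j=1}^q\frac{w-\zeta_j}{\zeta-\zeta_j}\,d\zeta.$$
Taking moduli gives $e^{-q/2}\le\frac87e^{q/2}(2/7)^q$. Hence
$$1\le\frac87\left(\frac{2e}7\right)^q\le\frac{16e}{49}<1,$$
a contradiction.
\end{proof}

We now iterate this lemma. The radius may grow quickly at some steps, but it remains controlled by the number of zeros, and tameness bounds that number.

\begin{lemma}\label{lem:count}
Let $f_1,\dots,f_t$ be a $(\nu,\eps)$-chain of $T$-tame functions, with $T\ge1$. Put $\delta=2^{8t}T^2\eps$, and assume that $128T\delta\le1$. Then $f_1\cdots f_t$ has at least $\nu(2^t-1)$ zeros in $|\zeta|\le\delta$.
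\end{lemma}

\begin{proof}
For $k=0,\dots,t$ we construct a radius $r_k$ and an integer $q_k$ such that $\zeta^\nu f_1\cdots f_k$ has at least $q_k$ zeros in $|\zeta|\le r_k$, and
$$\nu2^k\le q_k\le\nu+kT,\qquad\eps\le r_k\le64^k\eps\,(q_k/\nu)^2.$$
These bounds imply $r_k\le\delta$, because $q_k/\nu\le1+tT\le2^tT$.

Start with $r_0=\eps$ and $q_0=\nu$. Given $r_{k-1}$ and $q_{k-1}$, the definition of a chain shows that $f_k-1$ has at least $q_{k-1}$ zeros in $|\zeta|\le r_{k-1}$, and that $f_k$ has a zero there. Lemma~\ref{lem:double} supplies a radius $R$. With $N=N_{f_k}(R)$, put
$$r_k=R,\qquad q_k=q_{k-1}+N.$$
We have $q_{k-1}\le N\le T$, which gives the bounds on $q_k$. Also $r_k\ge r_{k-1}$, and
$$r_k\le64r_{k-1}(N/q_{k-1})^2\le64^k\eps\,(N/\nu)^2.$$
This completes the induction. Finally, $f_1\cdots f_t$ has at least $q_t-\nu$ zeros in $|\zeta|\le r_t$.
\end{proof}

We can now prove Theorem~\ref{thm:lower}.

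\begin{proof}
Take the chain of Lemma~\ref{lem:chain}. Put $L=\ln(1/\eps)$ and $T=16WL$, and define $\delta$ as in Lemma~\ref{lem:count}. We have $W\ge2^t\ge2$ and $2\le L\le8\eps^{-1/16}$. By (\ref{eq:eps}),
\begin{align*}
\delta&\le2^8W^{10}L^2\eps\le2^{14}W^{10}\eps^{7/8}\le\sqrt\eps,\\
128T\delta&\le2^{14}W\eps^{7/16}\le1.
\end{align*}
So if the chain is $T$-tame, then $f_1\cdots f_t$ has at least $Z$ zeros in $|\zeta|\le\delta$.

Suppose that the order $N$ is less than $Z-t$. Then $N<W$. Since $m+\max(\rho-1,0)\le W$ and $\deg\varphi_i\le2L$, we have $n\le2LW$. Thus $6(n+N)\le T$. By (i) and Lemma~\ref{lem:tame}(a), the chain is $T$-tame. Then (ii) gives $Z\le N+t$, a contradiction.

For the sensitivity we show that
\begin{equation}\label{eq:gamma}
m\gamma\ge\delta^{-Z},
\end{equation}
which suffices because $\delta\le\sqrt\eps$. If $m\gamma>\eps^{-Z}$, then (\ref{eq:gamma}) holds because $\delta\ge\eps$. Otherwise, write $f_k=(f_k\cdots f_t)/(f_{k+1}\cdots f_t)$. By (iii), Lemma~\ref{lem:tame}(b) applies with $\Gamma=ZL$, so the chain is $T$-tame. Now (\ref{eq:jensen}), with $F=f_1\cdots f_t$ and $R=\delta$, gives (\ref{eq:gamma}).
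\end{proof}

It remains to prove part (b) of Theorem~\ref{thm:exact}.

\begin{proof}
Take the bus plant with $\rho=n-m+1$, $\eps=(2W)^{-32}$, and $\varphi_i=s-1-i\eps/m$. It is minimal and has $n$ states, of which $m$ are unstable. Example~\ref{ex:linear} gives the diagonal controller. Theorem~\ref{thm:lower} gives the lower bound $Z-t=\rho(2^m-1)-m=M(n,m)$.
\end{proof}

\section{Specific Examples}

The extremal plant in Theorem~\ref{thm:exact} has a direct feedthrough term. The first three examples below use strictly proper plants whose outputs are states, as in \cite{rw}. Throughout, $P^{bin}=I$ and $Q^{bin}$ is arbitrary, so the cyclic structure of \cite{rw} is included.

\subsection{A plant that constant gains stabilize}

For $m\ge2$, put $\eps=2^{-32m}$ and $\lambda_i=1+i\eps/m$, and consider
\begin{equation}\label{eq:simple}
\dot x_i=\lambda_ix_i+\sum_{j=1}^mu_j,\qquad y_i=x_i.
\end{equation}

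\begin{corollary}
Plant (\ref{eq:simple}) is stabilized by a constant diagonal gain with $\|S\|_\infty\le(6m)^m2^{32m^2}$. Every successful run of Procedure $\mathbb{P}$ on it has order at least $2^{m-1}-m$ and
$$\|S\|_\infty\ge2^{16m(2^{m-1}-1)}/m.$$
\end{corollary}

\begin{proof}
The lower bounds are Theorem~\ref{thm:lower} with $\rho=0$. For the constant gain, take
$$p_i=-\frac{(\lambda_i+1)^m}{\prod_{j\ne i}(\lambda_i-\lambda_j)}.$$
Partial fractions in (\ref{eq:H}) give $\chi_m=(s+1)^m$. We have $|p_i|\le3^m(m/\eps)^{m-1}$, and
$$H_m\ell_i=\frac{p_i}{s+1}\prod_{j\ne i}\frac{s-\lambda_j}{s+1}$$
has modulus at most $2^{m-1}|p_i|$ on the imaginary axis. Now (\ref{eq:S}) gives $\|S\|_\infty\le(6m/\eps)^m$.
\end{proof}

If strictly proper links are required, the links $p_i/(1+\eta s)$ stabilize (\ref{eq:simple}) for small $\eta>0$, with total order $m$. Together with Theorem~\ref{thm:exact}(a), the corollary shows that for strictly proper plants with $m$ states and proper links, the worst-case order lies between $2^{m-1}-m$ and $2^m-m-1$.

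\subsection{A plant with entries $0$ and $\pm1$}

The small number $\eps$ need not appear in the data. For $m\ge2$, let $k_i=32m+i-1$, and let subsystem $i$ be
\begin{align*}
\dot x_{i,0}&=x_{i,0}+x_{i,k_i}+\textstyle\sum_ju_j,\\
\dot x_{i,l}&=-x_{i,l}+x_{i,l-1}\quad(1\le l\le k_i),\qquad y_i=x_{i,k_i}.
\end{align*}

\begin{corollary}
This plant has $n\le33m^2$ states and a diagonal stabilizing controller of order less than $n$. Every successful run of Procedure $\mathbb{P}$ on it has order at least $2^{m-1}-m$.
\end{corollary}

\begin{proof}
Here $G_{ij}=1/\varphi_i$ with $\varphi_i=(s-1)(s+1)^{k_i}-1$. On the imaginary axis, $|(s-1)(s+1)^{k_i}|\ge1$. Equality holds only at $s=0$, where the value is $-1$. So $(s-1)(s+1)^{k_i}-\theta$ has no imaginary root for $0\le\theta\le1$. By continuity from $\theta=0$, the polynomial $\varphi_i$ has exactly one root in $\Cp$. A sign change places it in $(1,1+2^{-k_i})$, and different $k_i$ give different roots.

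With $\eps=2^{-32m}$ we have $\deg\varphi_i\le33m\le2\ln(1/\eps)$. This is therefore a bus plant with $\rho=0$, and Example~\ref{ex:linear} and Theorem~\ref{thm:lower} apply.
\end{proof}

\subsection{Connecting subsystems in groups}

One may design several links together and require stability only after each group has been connected. The order is then exponential in the number of groups.

\begin{corollary}
Let $\emptyset\ne I_1\subset\dots\subset I_\tau=\{1,\dots,m\}$ be distinct sets. Suppose that a diagonal controller, obtained by any method, stabilizes each of the $\tau$ networks formed by keeping only the subsystems and links of (\ref{eq:simple}) indexed by $I_j$. Then its order is at least $2^{\tau-1}-m$.
\end{corollary}

\begin{proof}
Assume $\tau\ge2$, and renumber so that $I_j=\{1,\dots,k_j\}$. By hypothesis, no $\chi_{k_j}$ has a root in $\Cp$. For $j<\tau$ put $f_j=H_{k_{j+1}}/H_{k_j}$. With $i$ ranging over $I_{j+1}\setminus I_j$, equations (\ref{eq:rec}) and (\ref{eq:H}) give
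$$f_j=\frac{\chi_{k_j}}{\chi_{k_{j+1}}}\prod_id_i,\qquad\frac{f_j-1}{H_{k_j}}=f_j\sum_i\frac{b_i}{d_i}.$$
Neither function has a pole in $\Cp$, and $H_{k_1}(\lambda_1)=0$. So the $f_j$ form a $(1,\eps)$-chain of length $\tau-1\le m-1$ in the variable $(s-\lambda_1)/(s+\lambda_1)$.

If the order $N$ were less than $2^{\tau-1}-m$, the chain would be $T$-tame for the same $T$ as in the proof of Theorem~\ref{thm:lower}. By Lemma~\ref{lem:count} its product would have at least $2^{\tau-1}-1$ zeros in $\D$. But it has at most $N+m-1$, a contradiction.
\end{proof}

A controller of polynomial order for this plant can therefore have only $O(\log m)$ such stable stages.

\subsection{A run that attains the bounds}

Fix $m$ and $\rho\ge1$, and take $\varphi_i=s-\lambda_i$ with $\lambda_i=1+i\eps/m$. As $\eps\to0$, the number $\delta$ in (\ref{eq:gamma}) is $O(\eps\ln^2(1/\eps))$. Every successful run thus has $\|S\|_\infty\ge\eps^{-Z+o(1)}$. We construct a run that attains both this exponent and the least order.

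Put $x=(s-1)/(\eps(s+1))$, which maps $\lambda_k$ to $x_k=k/(2m+k\eps)$. Starting from $U_0=x^\rho$, define polynomials in $x$ by
$$\sigma_k=1-\frac{U_{k-1}(x)}{U_{k-1}(x_k)},\qquad U_k=U_{k-1}\sigma_k.$$
By induction, $|U_k|$ is positive and strictly increasing for real $x>x_k$, where $x_0=0$. So the definition is valid, also in the limit $\eps=0$, and $\sigma_k$ does not vanish at $x=1/\eps$, which is $s=\infty$. It has degree $N_k=\rho2^{k-1}$. Hence $(s+1)^{N_k}\sigma_k=(s-\lambda_k)a_k$ for a polynomial $a_k(s)$ of degree $N_k-1$ with $a_k(-1)\ne0$. Take
$$p_k=-\frac{(s+1)^{N_k-1}}{\eps^\rho\,U_{k-1}(x_k)\,a_k}.$$
Equation (\ref{eq:H}) gives $H_k=(s+1)\eps^\rho U_k$, and so $\chi_k=h_D(s+1)^{N_1+\dots+N_k}$. Thus each link stabilizes what it sees, and the run is successful with order $\sum_k(N_k-1)=Z-m$.

Finally, $H_m\ell_k=(\sigma_k-1)\sigma_{k+1}\cdots\sigma_m$ is a polynomial in $x$ of degree at most $Z$, whose coefficients stay bounded as $\eps\to0$. Since $|x|=1/\eps$ on the imaginary axis, (\ref{eq:S}) gives $\|S\|_\infty=O(\eps^{-Z})$.

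\section{Conclusion}

For proper plants and links, the worst-case order of Procedure $\mathbb{P}$ is exactly $(n-m+1)(2^m-1)-m$. The exponential growth noted in \cite{rw} therefore cannot be removed by a better synthesis method for the links or by a better choice of their sequence. On the plants constructed here, the procedure also forces a doubly exponential sensitivity peak, whatever order is allowed. A general low order method must change the procedure itself, for instance by letting early links leave visible modes unstable.

These are worst-case results, and our proof needs unstable poles that lie exponentially close together. We do not know whether polynomially separated poles can force exponential order. We have also not treated procedures that retune earlier links, or that interleave the links of $Q$ with those of $P$.

\end{document}
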